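# Sparsity-Agnostic Bandits with Independent Arms: The Price of Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sparse linear contextual bandit whose $K$ arms are drawn independently from one unknown distribution. The sparsity-agnostic regret bound of Oh, Iyengar and Zeevi is proportional to a relaxed symmetry constant $\nu$ and to a balanced covariance constant, which they bound by about $2^K$. Neither constant is needed when the sparsity $s$ is known. We determine how much of this dependence is forced by not knowing $s$. In high dimension, up to logarithms and a factor $K$, the best regret of a policy that is also optimal at sparsity one is
$$\sqrt{sT}\cdot\min\big\{(1+\nu^{1/K})^K,\ s,\ T/s\big\}^{\frac12-\frac1K}.$$
Two arms therefore need no symmetry at all, and three arbitrary arms cost a factor $s^{1/6}$. Even for exactly symmetric arms, an agnostic $\sqrt{sT}$ guarantee must be exponential in $K$. The upper bound uses a new rank-weighted exploration rule and no eigenvalue condition. The lower bound holds for every policy.

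## 1 Introduction

In a linear contextual bandit, an agent repeatedly chooses one of $K$ feature vectors in $\mathbb R^d$ and receives a noisy reward whose mean is linear in that vector. When only $s\ll d$ coordinates of the parameter are non-zero, regret of order $\sqrt{sT}$ is possible, up to factors depending on $K$ and $\log d$. The policies that achieve this rate in general must be told $s$.

Oh, Iyengar and Zeevi (2020) showed that acting greedily on a Lasso estimate needs no such knowledge. Their guarantee involves two constants of the context distribution. The *relaxed symmetry* constant $\nu$ measures how much the distribution changes under $x\mapsto-x$. The *balanced covariance* constant $C_{\mathcal X}$ compares the middle-ranked arms with the extreme ones. The leading term of their bound is proportional to $\nu C_{\mathcal X}$.

For i.i.d. arms with an arbitrary law, they prove $C_{\mathcal X}\le\binom{K-1}{\lceil (K-1)/2\rceil}$. They regard this as very loose, because their experiments suggest at most linear growth in $K$.

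This raises a question. *For independent arms, how much of the factor $\nu C_{\mathcal X}$ must every sparsity-agnostic policy pay?* We answer it as follows.

(a) We give a policy that knows neither $s$ nor $\nu$ and attains the rate in the abstract (Theorem 1). One input moves it along the whole trade-off between small and large sparsity.

(b) We prove a matching lower bound for all policies at every point of this trade-off (Theorem 2).

(c) We deduce that the best constant in an agnostic $\sqrt{sT}$ guarantee is $(1+\nu^{1/K})^{K/2-1}$, up to logarithms and a factor $K$ (Corollary 1). It equals $1$ for two arms and $2^{K/2-1}$ for symmetric arms. For fixed $K$ it grows like $\nu^{1/2-1/K}$.

Section 2 reviews earlier work and explains the exponent. Sections 3 and 4 present the model and the algorithm. Section 5 gives the upper bound, Section 6 the lower bound, and Section 7 some open questions. Complete proofs are in the appendices.

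## 2 Related Work

### 2.1 Review

Greedy policies are known to succeed under covariate diversity (Bastani et al., 2021) and under smoothed contexts (Kannan et al., 2018). In the sparse setting, relaxed symmetry and balanced covariance were also adopted by Ariu et al. (2022). Later work uses anti-concentration (Chakraborty et al., 2023; Ren and Zhou, 2024), mixtures with a favorable component (Ichikawa et al., 2024), or compatibility on the optimal arm (Lee et al., 2025). These results give sufficient conditions for low regret. Our upper bound allows every bounded arm distribution, and our lower bound identifies the dependence on $\nu$ that cannot be removed.

Adapting to $s$ is a model selection problem (Foster et al., 2019). For arbitrary contexts, inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) can be combined with sparse online regression (Gerchinovitz, 2013). The result is regret $\tilde O(B+KsT/B)$ for any chosen $B$. Tuned for sparsity one, it gives $s\sqrt T$. Jin et al. (2024) obtain a similar trade-off for large adversarial action sets.

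Lattimore (2015), Marinov and Zimmert (2021), and Zhu and Nowak (2022) prove that trade-offs of this product form are unavoidable in related models. Marinov and Zimmert are closest to our lower bound, and we borrow their device of a safe action next to costly revealing ones. In the stochastic case their full frontier is proved for proper algorithms, which choose a policy before seeing the context.

The product form is not optimal for independent arms. Our frontier approaches it only as $K\to\infty$.

Our algorithm takes its epoch structure, and our analysis takes Lemma 3, from Simchi-Levi and Xu (2022), who build on Agarwal et al. (2014). The rank statistic is the conformal $p$-value of Vovk et al. (2005). The difficulty of detecting a sparse signal goes back to Ingster et al. (2010).

### 2.2 Why does the number of arms appear in the exponent?

The following calculation is only for intuition. Suppose that a region of probability $\varepsilon$ is ranked last by the current estimate, but is in fact better than the rest by $\delta$. Ignoring it costs about $\varepsilon\delta T$.

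A greedy policy visits the region only when all $K$ arms fall in it, which happens $\varepsilon^KT$ times. An $s$-sparse error of size $\delta$ stays hidden for about $s/\delta^2$ visits. So $\delta$ can be as large as $\sqrt{s/(\varepsilon^KT)}$, and the regret is $\sqrt{sT}\,\varepsilon^{1-K/2}$. For two arms, $\varepsilon$ cancels.

For more arms, three things limit how small $\varepsilon$ can be:

- Rewards are bounded, so $\delta\le1$.
- A regret budget $B$ buys $B/\delta$ deliberate visits.
- Under relaxed symmetry, a very low-ranked region has a high-ranked mirror image.

These give the three terms in the minimum.

## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $\ell=\log(2dT)$ and $L=\log(2KT)$. The letters $c$, $C$ and $T_0$ denote positive universal constants. The map $\operatorname{clip}$ is the projection of $\mathbb R$ onto $[-1,1]$, and $f_\beta(x)=\operatorname{clip}(x^\top\beta)$. Every $f_\beta$ is odd. We assume $K\ge2$, $T\ge3$ and $1\le s\le T$.

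### 3.2 Linear Contextual Bandits with Independent Arms

In round $t\in[T]$ the agent observes $X_{t,1},\dots,X_{t,K}\in\mathbb R^d$. These vectors are i.i.d., over arms and rounds, with an unknown law $P$. The agent picks an arm $a_t$ and observes
$$Y_t=X_{t,a_t}^\top\beta^*+\eta_t .$$
Given everything observed so far and $a_t$, the law of $\eta_t$ depends only on $X_{t,a_t}$, and it is centered and 1-sub-Gaussian. The regret is
$$\mathbb E\sum_{t=1}^T\Big(\max_i X_{t,i}^\top\beta^*-X_{t,a_t}^\top\beta^*\Big).$$

### 3.3 Penalized Least Squares

Let $\mathcal G$ be the set of $\beta\in[-1,1]^d$ whose coordinates are multiples of $1/(dT)$. Given data $(X_j,Y_j)_{j\le n}$, we use $\hat f=f_{\hat\beta}$, where
$$\hat\beta\in\arg\min_{\beta\in\mathcal G}\ \sum_{j=1}^n\big(Y_j-f_\beta(X_j)\big)^2+8\ell\,\|\beta\|_0. \tag{1}$$
This estimator does not use $s$. It is not known to be computable in polynomial time, so our results concern statistical limits.

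## 4 Proposed Algorithm

Let $f$ be a predictor and let $R_1,\dots,R_n$ be reference points. The *empirical rank* of a vector $x$ and the *predicted gap* of arm $i$ are
$$\hat U(x)=\frac{1+\#\{j:f(R_j)\le f(x)\}}{n+1},\qquad g_i=\max_jf(X_j)-f(X_i).$$
Let $i^\circ$ be the first arm with $g_i=0$. For $\gamma>0$, define
$$p_i=\frac1{K+\gamma\,\hat U(X_i)\,g_i}\quad(i\ne i^\circ),\qquad p_{i^\circ}=1-\sum_{i\ne i^\circ}p_i. \tag{2}$$
Since $p_{i^\circ}\ge1/K$, every arm satisfies
$$1/p_i\le K+\gamma\,\hat U(X_i)\,g_i. \tag{3}$$

**Algorithm 1 (Rank-Weighted Bandit).** The input is a budget $B\ge1$. Set $\hat f_1=0$. In epoch $m=1,2,\dots$, put $n_m=2^m$ and $\gamma_m=n_m/B$, and do the following until round $T$.

1. *Calibrate.* For $n_m$ rounds, pull an arm maximizing $\hat f_m$. Store the first arm of each round as a reference point.
2. *Sample.* For $n_m$ rounds, draw the arm from (2), using $\hat f_m$, $\gamma_m$ and these reference points.
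3. *Fit.* Compute $\hat f_{m+1}$ by (1) from the data of step 2.

**Discussion of the algorithm.** Without the factor $\hat U$, rule (2) is ordinary inverse gap weighting. That rule explores a region in proportion to how often it appears. It therefore neglects rare, low-ranked regions, which are exactly the ones that greedy play misses.

The factor $\hat U$ multiplies the exploration of the bottom $\varepsilon$-quantile by about $1/\varepsilon$. Ranks are uniformly distributed, so doing this for all $\varepsilon$ at once costs only a logarithm.

## 5 Regret Analysis

### 5.1 Regularity Conditions

**Assumption 1 (Boundedness).** We have $\|\beta^*\|_2\le1$. Moreover, $\|x\|_\infty\le1$ and $|x^\top\beta^*|\le1$ for $P$-almost every $x$.

**Assumption 2 (Relaxed symmetry).** We have $P^{\otimes K}(-A)\le\nu\,P^{\otimes K}(A)$ for every measurable $A$. The value $\nu=\infty$ is allowed and imposes nothing.

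Let $\mathcal C(s,\nu)$ be the class of instances that satisfy both assumptions and have $\|\beta^*\|_0\le s$. Let $\mathcal R^\pi(s,\nu)$ be the worst-case regret of a policy $\pi$ on this class.

**Discussion of the assumptions.** Assumption 2 is the condition of Oh et al., written for measures so that it covers discrete laws. By taking product sets, it is equivalent to
$$P(-A)\le\rho\,P(A)\ \text{ for all }A,\qquad \rho=\nu^{1/K}.$$
Oh et al. bound the features in $\ell_2$. We use the $\ell_\infty$ bound that is usual in sparse regression, and the lower bound relies on this choice. We assume no compatibility, margin or balanced covariance condition.

### 5.2 Regret Bound for the Rank-Weighted Bandit

Define
$$M=\min\Big\{(1+\nu^{1/K})^K,\ \frac{sT}{B^2},\ \frac Ts\Big\},\qquad \Psi=\sqrt{sT}\;M^{\frac12-\frac1K}. \tag{4}$$

**Theorem 1 (Upper bound).** *For every $B\ge1$, Algorithm 1 satisfies*
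$$\mathcal R^\pi(s,\nu)\le CK\ell^2\,(B+\Psi)$$
*simultaneously for all $s\in[T]$ and $\nu\in[1,\infty]$.*

**Discussion of Theorem 1.** An agent who knows $s$ can take $B=\sqrt{sT}$ and obtain regret $\tilde O(K\sqrt{sT})$. An agent who does not can take $B=\sqrt T$, which is optimal at sparsity one. For $s\le\sqrt T$, the resulting regret is as follows, up to the factor $K\ell^2$.

| Arm distribution | Regret |
|---|---|
| arbitrary, $K=2$ | $\sqrt{sT}$ |
| arbitrary, $K=3$ | $s^{2/3}\sqrt T$ |
| arbitrary, any $K$ | $s^{1-1/K}\sqrt T$ |
| symmetric, any $K$ | $\sqrt{sT\min\{2^K,s\}}$ |

Theorem 2 shows that none of these can be improved. For $K=2$ the choice $B=1$ is already optimal at every sparsity, so almost no deliberate exploration is needed.

### 5.3 Challenges and Proof Outline

There are two difficulties. Regression controls the error only on arms that were pulled, and the policy that collected the data is not the one that uses the fit. Lemma 2 deals with the first and Lemma 3 with the second. We write $f^*=f_{\beta^*}$.

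#### 5.3.1 An Oracle Inequality

The first lemma is a standard bound for penalized least squares (compare Barron et al., 1999).

**Lemma 1.** *Let $(X_j,Y_j)_{j\le n}$, with $n\le T$, be i.i.d. observations from the reward model, where $X_j\sim Q\ll P$. Then the estimator (1) satisfies*
$$\mathbb E\int(\hat f-f^*)^2\,dQ\le 52\,s\ell/n.$$

#### 5.3.2 From Pulled Arms to All Arms

A *rule* $\alpha$ is a measurable map from $K$-tuples of vectors to $[K]$. Its predicted regret under $f$ is $G_f(\alpha)=\mathbb E\,g_\alpha$, where the expectation is over one fresh tuple.

Fix an odd predictor $f$, reference points and $\gamma$. Define the true rank $U(x)=P\{x':f(x')\le f(x)\}$. For $\varepsilon\in(0,1]$, put
$$h(\varepsilon)=\varepsilon^{2-K}\log(e/\varepsilon),\qquad \hat\varepsilon=\frac{1+\#\{j:U(R_j)<\varepsilon\}}{n+1}.$$

**Lemma 2 (Transfer).** *Let $\Delta$ be odd with $|\Delta|\le2$, and let $I=\mathbb E\sum_ip_i\Delta(X_i)^2$. For every rule $\alpha$ and every $\varepsilon\in(0,1]$, the quantity $\mathbb E|\Delta(X_\alpha)|$ is at most each of the following:*

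*(a)* $\ K\sqrt{I\,h(\varepsilon)}+2K\varepsilon$;

*(b)* $\ 2K\sqrt{I\,h(\varepsilon)}+2\gamma\hat\varepsilon I+G_f(\alpha)/8$;

*(c)* $\ 2K\sqrt{I\,h(1/(1+\rho))}$, *if $\rho<\infty$.*

The three bounds use boundedness, exploration and reflection, respectively. They correspond to the three limits in Section 2.2.

#### 5.3.3 From One Epoch to the Next

Let $\chi(f)$ be the smallest $\chi\ge0$ such that, for all rules $\alpha$,
$$G_f(\alpha)\le2G_{f^*}(\alpha)+\chi\qquad\text{and}\qquad G_{f^*}(\alpha)\le2G_f(\alpha)+\chi.$$

**Lemma 3.** *Suppose that $\mathbb E|(f'-f^*)(X_\alpha)|\le\zeta+G_f(\alpha)/8$ for every rule $\alpha$. Then $\chi(f')\le\frac83\zeta+\frac13\chi(f)$.*

#### 5.3.4 Proof Sketch of Theorem 1

A round of epoch $m$ costs at most $\chi(\hat f_m)$ plus twice its predicted exploration cost. The exploration costs add up to $O(KB\ell)$ per epoch. Lemmas 1 and 2, with $\varepsilon=M^{-1/K}$, supply the quantity $\zeta$ in Lemma 3. The contraction factor $1/3$ then absorbs the doubling of the epochs. The lemmas are proved in Appendix A and the theorem in Appendix B.

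## 6 A Matching Lower Bound

### 6.1 Lower Bound for All Policies

**Theorem 2 (Lower bound).** *Let $T\ge T_0$, $2\le s\le T$, $d\ge70s^3TL$, $\nu\in[1,\infty]$ and $0<B\le\sqrt{sT}$. Every policy $\pi$ with $\mathcal R^\pi(1,\nu)\le B$ satisfies*
$$\mathcal R^\pi(s,\nu)\ge c\,\Psi/\sqrt L.$$
*The instances used have $\mathbb E[XX^\top]\succeq\mathrm{Id}/\big(2K(1+\nu^{1/K})\big)$.*

**Discussion of Theorem 2.** Take $\sqrt T\le B\le\sqrt{sT}$. Algorithm 1 has regret $\tilde O(KB)$ at sparsity one and $\tilde O(K\Psi)$ at sparsity $s$. Theorem 2 shows that regret $B$ at sparsity one forces regret $\tilde\Omega(\Psi)$ at sparsity $s$. Thus (4) describes the Pareto frontier.

Oh et al. observe that an ordinary minimax criterion cannot express the need to hedge across sparsity levels. The frontier does express it.

**Corollary 1 (Best agnostic constant).** *Let $\nu<\infty$ and $\Gamma=(1+\nu^{1/K})^K$. Suppose that $T\ge\max\{T_0,2\Gamma^3\}$ and $d\ge70T^4L$. Let $A^*$ be the infimum of all $A$ for which a single policy has $\mathcal R^\pi(s,\nu)\le A\sqrt{sT}$ for every $s\in[T]$. Then*
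$$\frac c{\sqrt L}\ \le\ \frac{A^*}{(1+\nu^{1/K})^{K/2-1}}\ \le\ CK\ell^2.$$

*Proof.* The upper bound is Theorem 1 with $B=1$. For the lower bound we may assume $A\le\sqrt\Gamma$. Apply Theorem 2 with $B=\sqrt{\Gamma T}$ and $s=\lceil\Gamma^2\rceil$, for which $M=\Gamma$. ∎

For $\nu=1$ the hard instances are exactly symmetric, and they satisfy the restricted eigenvalue condition with constant $1/(4K)$. So exponential growth in $K$ is not merely a feature of the proof of Oh et al. Every agnostic policy with the rate $\sqrt{sT}$ exhibits it. It can be avoided only by accepting a worse power of $s$, as in the table above.

### 6.2 Challenges and Proof Outline

The arms are of two kinds. *Anchors* have rewards $\pm\delta$. *Probes* are rare random sign vectors. In the 1-sparse instance the probes are worthless, so a good policy pulls few of them. In the $s$-sparse instances they carry a hidden signal that often beats the best anchor.

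The obstacle is that the policy inspects up to $KT$ probes and chooses adaptively which ones to pull. Detection bounds for an i.i.d. design do not apply. We instead bound the likelihood ratio from below for all possible choices at once.

Let $k,D$ be positive integers and let $\tau\in(0,1/4]$. Let $Z$ be a table of independent uniform signs, with rows $r\in[KT]$ and columns $(j,l)\in[k]\times[D]$. For $\theta\in[D]^k$, define a stopped walk in each row:
$$w_{r,0}=0,\qquad w_{r,j}=w_{r,j-1}+\tau\,Z_{r,(j,\theta_j)}\,\mathbf 1\{|w_{r,j-1}|\le1/2\}.$$
Put $\mu_r(\theta)=w_{r,k}$, so that $|\mu_r(\theta)|\le3/4$.

**Lemma 4 (Uniform indistinguishability).** *Let $T\ge T_0$, $k\le T$, $n\le T$, $n\tau^2\le1/4$ and $D\ge66k^2TL$. With probability at least $0.99$ over $Z$,*
$$D^{-k}\sum_\theta\prod_{r\in J}\big(1+y_r\mu_r(\theta)\big)\ge\frac12$$
*for every $J\subseteq[KT]$ with $|J|\le n$ and every $y\in\{\pm1\}^J$.*

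Appendix C proves the lemma and the theorem.

## 7 Concluding Remarks

For independent arms, the cost of not knowing the sparsity is governed by the exponent $\frac12-\frac1K$. Relaxed symmetry caps this cost, and with two arms there is no polynomial cost to cap. Our bounds differ by a factor $K\ell^2\sqrt L$, and the lower bound requires $d$ to be polynomially large in $T$.

**Correlated arms.** Suppose that the arms are i.i.d. only given a latent variable drawn afresh in each round. Lemma 2(a) holds conditionally on that variable and is concave in $I$, so it also holds on average. The rest of Appendix B is unchanged and gives regret $CK\ell^2(B+s^{1/K}T^{1-1/K})$. Two such arms therefore still need no symmetry. We do not know the full frontier in this model for $K\ge3$.

**Computation.** Algorithm 1 calls its estimator $O(\log T)$ times. The analysis uses only that the fitted function is odd, takes values in $[-1,1]$, and satisfies Lemma 1. It remains open which design conditions allow the Lasso to replace (1) without changing the frontier.

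## Appendix A. Proofs of Lemmas for Theorem 1

### A.1 Proof of Lemma 1

Write $\Delta_\beta=f_\beta-f^*$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. Define
$$\xi_j(\beta)=(Y_j-f_\beta(X_j))^2-(Y_j-f^*(X_j))^2=\Delta_\beta(X_j)^2-2\eta_j\Delta_\beta(X_j).$$
The noise is sub-Gaussian and $|\Delta_\beta|\le2$, so
$$\mathbb E\big[e^{-\xi_j(\beta)/4}\mid X_j\big]\le e^{-\Delta_\beta(X_j)^2/8}\le1-\Delta_\beta(X_j)^2/16.$$
Hence $\mathbb Ee^{-\xi_j(\beta)/4}\le e^{-\|\Delta_\beta\|^2/16}$.

Put $S(\beta)=\sum_j\xi_j(\beta)+8\ell\|\beta\|_0$. Each coordinate of the grid has $2dT$ non-zero values, so
$$\mathbb E\sum_{\beta\in\mathcal G}\exp\Big(\frac{n\|\Delta_\beta\|^2}{16}-\frac{S(\beta)}4\Big)\le\sum_{\beta\in\mathcal G}e^{-2\ell\|\beta\|_0}=\Big(1+\frac1{2dT}\Big)^d\le e.$$
Keep only the term $\beta=\hat\beta$ and apply Jensen's inequality. This gives
$$n\,\mathbb E\|\Delta_{\hat\beta}\|^2\le16+4\,\mathbb ES(\hat\beta).$$

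Let $\beta^\circ\in\mathcal G$ be $\beta^*$ rounded toward zero. Then $\|\beta^\circ\|_0\le s$ and $|\Delta_{\beta^\circ}|\le1/T$. Since $\hat\beta$ minimizes $S$, we have $\mathbb ES(\hat\beta)\le\mathbb ES(\beta^\circ)\le1+8s\ell$. Therefore $n\,\mathbb E\|\Delta_{\hat\beta}\|^2\le20+32s\ell\le52s\ell$. ∎

### A.2 Proof of Lemma 2

Let $X\sim P$, and abbreviate $U=U(X)$ and $\Delta=\Delta(X)$. By (3), $p_i\ge1/K$ whenever $g_i=0$. Given $X_i$, this event has probability $U(X_i)^{K-1}$. Summing over $i$ gives
$$\mathbb E[U^{K-1}\Delta^2]\le I. \tag{5}$$

Put $U_-(x)=P\{x':f(x')<f(x)\}$. Given $X$, draw $V$ uniformly from $[U_-(X),U(X)]$. Then $V$ is uniform on $[0,1]$ and $V\le U$. It follows that $\mathbb P(U<\varepsilon)\le\varepsilon$ and
$$\mathbb E\big[U^{1-K}\mathbf 1\{U\ge\varepsilon\}\big]\le\mathbb E\max\{V,\varepsilon\}^{1-K}=\varepsilon^{2-K}+\int_\varepsilon^1u^{1-K}du\le h(\varepsilon).$$
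The last step uses $u^{1-K}\le\varepsilon^{2-K}/u$ for $u\ge\varepsilon$.

Bound the selected arm by the sum over all arms. By Cauchy–Schwarz and (5),
$$\mathbb E\big[|\Delta(X_\alpha)|\mathbf 1\{U(X_\alpha)\ge\varepsilon\}\big]\le K\,\mathbb E\big[|\Delta|\mathbf 1\{U\ge\varepsilon\}\big]\le K\sqrt{I\,h(\varepsilon)}. \tag{6}$$

*(a)* The event $U(X_\alpha)<\varepsilon$ has probability at most $K\varepsilon$, and $|\Delta|\le2$. Add its contribution to (6).

*(b)* If $U(x)<\varepsilon$ and $f(R_j)\le f(x)$, then $U(R_j)<\varepsilon$. Thus $U(x)<\varepsilon$ implies $\hat U(x)\le\hat\varepsilon$. Also $\mathbb E[p_\alpha\Delta(X_\alpha)^2]\le I$. By Cauchy–Schwarz and (3),
$$\mathbb E\big[|\Delta(X_\alpha)|\mathbf 1\{U(X_\alpha)<\varepsilon\}\big]\le\sqrt{I\big(K+\gamma\hat\varepsilon\,G_f(\alpha)\big)}\le\sqrt{KI}+2\gamma\hat\varepsilon I+\tfrac18G_f(\alpha).$$
Add (6) and use $h\ge1$.

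*(c)* Let $\varepsilon=1/(1+\rho)$. Since $V\le U$, inequality (5) gives
$$\mathbb E\big[|\Delta|\mathbf 1\{V>\varepsilon\}\big]\le\Big(I\int_\varepsilon^1u^{1-K}du\Big)^{1/2}.$$

For the remaining part we reflect. Since $f$ is odd,
$$U(-x)=1-P\{x':f(-x')<f(x)\}\ge1-\rho\,U_-(x).$$
Hence $U(-X)\ge1-\rho V$. Since $\Delta^2$ is even, relaxed symmetry and (5) give $\mathbb E[U(-X)^{K-1}\Delta^2]\le\rho I$. Therefore
$$\mathbb E\big[|\Delta|\mathbf 1\{V\le\varepsilon\}\big]\le\Big(\rho I\int_0^\varepsilon(1-\rho v)^{1-K}dv\Big)^{1/2}=\Big(I\int_\varepsilon^1u^{1-K}du\Big)^{1/2},$$
where we used $1-\rho\varepsilon=\varepsilon$. Thus $\mathbb E|\Delta|\le2\sqrt{Ih(\varepsilon)}$. Finally, $\mathbb E|\Delta(X_\alpha)|\le K\,\mathbb E|\Delta|$. ∎

### A.3 Proof of Lemma 3

Write $E(\alpha)=\mathbb E|(f'-f^*)(X_\alpha)|$ and $\kappa=\zeta+\chi(f)/8$. The hypothesis and the definition of $\chi(f)$ give
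$$E(\alpha)\le\kappa+G_{f^*}(\alpha)/4.$$
Let $\alpha^*$ and $\alpha'$ be greedy rules for $f^*$ and $f'$. Then
$$G_{f^*}(\alpha)\le G_{f'}(\alpha)+E(\alpha)+E(\alpha^*)\le G_{f'}(\alpha)+2\kappa+G_{f^*}(\alpha)/4.$$
So $G_{f^*}(\alpha)\le\frac43G_{f'}(\alpha)+\frac83\kappa$. In particular, $G_{f^*}(\alpha')\le\frac83\kappa$. In the other direction,
$$G_{f'}(\alpha)\le G_{f^*}(\alpha)+E(\alpha)+E(\alpha')\le\tfrac54G_{f^*}(\alpha)+\tfrac83\kappa.$$
Hence $\chi(f')\le\frac83\kappa=\frac83\zeta+\frac13\chi(f)$. ∎

## Appendix B. Proof of Theorem 1

At most $2\ell$ epochs start by round $T$, and each has $n_m\le T$. Write $\chi_m=\chi(\hat f_m)$, so that $\chi_1\le2$.

**Step 1: the cost of an epoch.** A randomized choice of arm is a mixture of rules. So, given the past, a calibration round has expected regret at most $\chi_m$. A sampling round has expected regret at most $\chi_m+2\,\mathbb E\sum_ip_ig_i$.

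By (2), $p_ig_i\le1/(\gamma_m\hat U(X_i))$. Given $\hat f_m$, the arm $X_i$ and the $n_m$ reference points are i.i.d. Among these $n_m+1$ points, the one with the $j$-th smallest score has at least $j$ scores at or below its own. By exchangeability,
$$\mathbb E\big[1/\hat U(X_i)\big]\le\sum_{j=1}^{n_m+1}\frac1j\le2\ell.$$
The exploration terms of one epoch therefore total at most $4KB\ell$. The regret is at most
$$2\sum_mn_m\,\mathbb E\chi_m+8KB\ell^2. \tag{7}$$

**Step 2: the recursion.** Consider a completed epoch $m$, and condition on everything up to the end of its calibration phase. The data of its sampling phase are then i.i.d.

Take $f=\hat f_m$ and $\Delta=\hat f_{m+1}-f^*$ in Lemma 2, and call the resulting quantity $I_m$. By Lemma 1, the conditional mean of $I_m$ is at most $52s\ell/n_m$. For fixed $\varepsilon$, the quantity $\hat\varepsilon$ is determined by the conditioning, and $\mathbb E\hat\varepsilon\le\varepsilon+1/n_m$.

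Each part of Lemma 2 gives the hypothesis of Lemma 3 with some $\zeta_m$. Hence
$$n_{m+1}\chi_{m+1}\le\tfrac{16}3n_m\zeta_m+\tfrac23n_m\chi_m.$$
Summing over $m$ gives
$$\sum_mn_m\chi_m\le12+16\sum_mn_m\zeta_m. \tag{8}$$

**Step 3: the choice of $\varepsilon$.** Suppose first that $M\ge1$, and take $\varepsilon=M^{-1/K}$. Since $M\le T$, we have $h(\varepsilon)\le2\ell M^{1-2/K}$. Jensen's inequality gives
$$n_m\,\mathbb E\sqrt{I_mh(\varepsilon)}\le11\ell\,\Psi.$$
We now choose the part of Lemma 2 according to which term attains the minimum in (4).

- If $M=(1+\rho)^K$, then $\varepsilon=1/(1+\rho)$. Part (c) gives $n_m\mathbb E\zeta_m\le22K\ell\Psi$.
- If $M=T/s$, then $\varepsilon T=\Psi$. Part (a) gives $n_m\mathbb E\zeta_m\le11K\ell\Psi+2K\Psi$.
- If $M=sT/B^2$, then $\varepsilon sT/B=\Psi$ and $s/B\le\sqrt{sT}\le\Psi$. Part (b) gives
$$n_m\mathbb E\zeta_m\le22K\ell\Psi+104\,\ell\,\frac{s(\varepsilon n_m+1)}B\le22K\ell\Psi+208\ell\Psi.$$

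If $M<1$, then $B>\sqrt{sT}$. Part (b) with $\varepsilon=1$ gives
$$n_m\mathbb E\zeta_m\le2K\sqrt{52s\ell T}+208\,\ell sT/B\le CK\ell B.$$

In every case $n_m\mathbb E\zeta_m\le CK\ell(B+\Psi)$. Substituting into (8) and (7) proves the theorem. ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof of Lemma 4

Fix $j\in[k]$, a set $J$ with $|J|\le n$, and $v\in\{\pm2\tau\}^J$. The variables
$$\xi_l=\prod_{r\in J}\big(1+v_rZ_{r,(j,l)}\big),\qquad l\in[D],$$
are i.i.d. and non-negative. They have mean $1$ and second moment $(1+4\tau^2)^{|J|}\le e$.

Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Chernoff's method gives
$$\mathbb P\Big(\frac1D\sum_l\xi_l<1-\frac1{2k}\Big)\le\exp\Big(-\frac D{8ek^2}\Big)\le e^{-3TL}.$$
There are at most $k(2KT+1)^n\le Te^{2TL}$ choices of $(j,J,v)$. So with probability at least $0.99$, all of them satisfy
$$\frac1D\sum_l\prod_{r\in J}\big(1+v_rZ_{r,(j,l)}\big)\ge1-\frac1{2k}. \tag{9}$$
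The left side is affine in each $v_r$. Hence (9) then holds for all $v\in[-2\tau,2\tau]^J$.

Now fix $J$ and $y$, and draw $\theta$ uniformly. We have
$$1+y_rw_{r,j}=(1+y_rw_{r,j-1})\big(1+v_rZ_{r,(j,\theta_j)}\big),\qquad v_r=\frac{\tau y_r\mathbf 1\{|w_{r,j-1}|\le1/2\}}{1+y_rw_{r,j-1}}.$$
Here $|v_r|\le2\tau$, and $v$ depends on $\theta$ only through $\theta_1,\dots,\theta_{j-1}$. Average over $\theta_k,\theta_{k-1},\dots,\theta_1$ in turn, applying (9) each time. The result is at least $(1-\frac1{2k})^k\ge\frac12$. ∎

### C.2 The Instances

The hypotheses imply $M\ge1$. Set
$$k=s-1,\qquad D=\lceil66k^2TL\rceil,\qquad \varepsilon=\min\{\tfrac12,M^{-1/K}\},\qquad q=\varepsilon/K,$$
$$\tau^2=\frac M{10^4\,TL},\qquad \sigma=\tau\sqrt k,\qquad \delta=\sigma/4.$$
Because $M\le(1+\rho)^K$, we have $\varepsilon\ge1/(1+\rho)$. Because $M\le T/s$, we have $\sigma^2\le1/(10^4L)$ and $\varepsilon T\ge\sqrt T$.

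Since $d\ge kD+1$, we can label one coordinate $0$ and label $kD$ others by the pairs $(j,l)$. Let $\mathbf e_0$ and $\mathbf e_{(j,l)}$ be the corresponding unit vectors. The law $P_0$ produces:

- the *top anchor* $\mathbf e_0$, with probability $(1-q)(1-\varepsilon)$;
- the *bottom anchor* $-\mathbf e_0$, with probability $(1-q)\varepsilon$;
- with probability $q$, a *probe*, which is zero in coordinate $0$ and has independent uniform signs elsewhere.

Since $1\le(1-\varepsilon)/\varepsilon\le\rho$, the law $P_0$ satisfies Assumption 2. In all our instances the rewards take the values $\pm1$, so the noise is 1-sub-Gaussian.

The *null instance* has law $P_0$ and parameter $\delta\mathbf e_0$. It belongs to $\mathcal C(1,\nu)$.

For $\theta\in[D]^k$, let
$$\beta_\theta=\delta\mathbf e_0+\tau\sum_{j=1}^k\mathbf e_{(j,\theta_j)}.$$
Let $A_\theta$ consist of the two anchors and of all probes $z$ whose partial sums $\tau\sum_{i\le j}z_{(i,\theta_i)}$ stay in $[-\frac12,\frac12]$. By Hoeffding's maximal inequality, a probe lies outside $A_\theta$ with probability at most
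$$\omega:=2e^{-1/(8\sigma^2)}\le2e^{-1250L}.$$

*Instance $\theta$* has law $P_0(\,\cdot\mid A_\theta)$ and parameter $\beta_\theta$. The set $A_\theta$ is symmetric, so conditioning preserves Assumption 2. Assumption 1 holds by construction. Thus instance $\theta$ belongs to $\mathcal C(s,\nu)$.

Under $P_0$ the second moment matrix is $\operatorname{diag}(1-q,q,\dots,q)$. The conditioning involves only $k$ coordinates, and $k\omega\le1/2$. So every instance has $\mathbb E[XX^\top]\succeq\frac q2\mathrm{Id}$, which gives the last claim of the theorem.

### C.3 Completion of the Proof

Let $b\le B$ be the regret of $\pi$ on the null instance. We will show that
$$\mathcal R^\pi(s,\nu)\ge\delta\varepsilon T/1000. \tag{10}$$
This suffices, because $k\ge s/2$ and $\varepsilon\ge\frac12M^{-1/K}$ give $\delta\varepsilon T\ge c\Psi/\sqrt L$.

The null instance belongs to $\mathcal C(s,\nu)$. We may therefore assume that $b\le\delta\varepsilon T/800$.

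**Step 1: few probes are pulled under the null.** Call a pull of a probe *paid* if the round contains a top anchor, and *free* otherwise. Let $N_{\rm paid}$ and $N_{\rm free}$ count these pulls.

Under the null, each paid pull costs $\delta$, so $\mathbb EN_{\rm paid}\le b/\delta$. A round contains a probe and no top anchor with probability at most
$$Kq(q+\varepsilon)^{K-1}\le e\,\varepsilon^K\le3/M.$$
By Markov's inequality, the event
$$\mathcal E=\{N_{\rm paid}\le4b/\delta,\ \ N_{\rm free}\le12T/M\}$$
has null probability at least $1/2$.

On $\mathcal E$ the policy pulls at most $n=\lfloor\min\{T,\,4B/\delta+12T/M\}\rfloor$ probes. Since $M\le sT/B^2$,
$$n\tau^2\le\frac{16B\tau}{\sqrt k}+\frac{12}{10^4L}\le0.16\sqrt{s/k}+0.002\le\frac14.$$

**Step 2: the same holds under some alternative.** Generate in advance one probe for each pair $(t,i)$, to be shown if that arm turns out to be a probe. These probes form the table $Z$ of Lemma 4.

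Let $\mathbb Q_0$ be the joint law of the table and the history under the null. Define $\mathbb Q_\theta$ in the same way, except that pulling probe $r$ gives a reward with mean $\mu_r(\theta)$. Then
$$\frac{d\mathbb Q_\theta}{d\mathbb Q_0}=\prod_{r\in J}\big(1+y_r\mu_r(\theta)\big),$$
where $J$ is the set of pulled probes and $y_r$ are their rewards. This identity holds however $J$ was chosen, because the policy's own probabilities cancel.

Lemma 4 now gives
$$D^{-k}\sum_\theta\mathbb Q_\theta(\mathcal E)\ge\tfrac12\big(\tfrac12-0.01\big)\ge0.24.$$
Fix $\theta$ with $\mathbb Q_\theta(\mathcal E)\ge0.24$.

**Step 3: many good probes are missed.** For a probe $z$, let $W=z^\top\beta_\theta$. This variable is symmetric, with $\mathbb EW^2=\sigma^2$ and $\mathbb EW^4\le3\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(W\ge2\delta)\ge3/32$.

Call a round *good* if it contains a top anchor and exactly one probe, and that probe has $W\ge2\delta$. Under $P_0$ a round is good with probability at least
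$$Kq\cdot\frac3{32}\,(1-q)^{K-1}(1-\varepsilon^{K-1})\ge\frac{3\varepsilon}{128}\ge\frac\varepsilon{50}.$$
Under $\mathbb Q_\theta$ the arms are i.i.d. with law $P_0$. By Chernoff's bound, the number $N_{\rm good}$ of good rounds is at least $\varepsilon T/100$, except with probability $e^{-\varepsilon T/400}$. This is at most $0.02$ for $T\ge T_0$.

On $A_\theta$ the walk is never stopped, so $\mu_r(\theta)$ equals the true mean reward. The history under instance $\theta$ therefore has the law that $\mathbb Q_\theta$ gives it after conditioning on all $KT$ arms lying in $A_\theta$. These two laws differ in total variation by at most $KT\omega\le0.02$.

Consequently, with probability at least $0.2$ under instance $\theta$,
$$N_{\rm good}\ge\frac{\varepsilon T}{100}\qquad\text{and}\qquad N_{\rm paid}\le\frac{4b}\delta\le\frac{\varepsilon T}{200}.$$
In a good round, the policy either makes a paid pull or loses at least $\delta$. Its regret on instance $\theta$ is therefore at least $0.2\cdot\delta\varepsilon T/200$, which is (10). ∎
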